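# The Size of Integral and Well-Conditioned Bases of Univariate Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the module of relations between $m$ elements of the quotient of $\mathbb K[x]^n$ by a Hermite form whose determinant has degree $D$. Over a field, this module has a basis with $O(mD)$ coefficients, and for $n\le m$ Neiger and Vu compute one in $\tilde O(m^{\omega-1}D)$ operations. We show that the worst-case size of an explicit basis grows to $\Theta(m^2D)$ if it must be integral or, for large $D$ and determinant $x^D$, well conditioned.

Over a principal ideal domain with at least $m$ primes, such as $\mathbb Z$ or $\mathbb K[t]$, and for $D\ge m$, we construct a Hermite–Padé instance in which all $m^2$ entries of every basis have degree greater than $D-m$. Bases of degree at most $D$ always exist. Over $\mathbb C$, for $D\ge128m$, we construct an instance in which every basis with condition number below $D^{-3}2^{D/(384m^2)}$ has at least $m^2/8$ entries of degree at least $D/2$, although a basis with condition number $1$ exists. Finally, when $n\le m\le D$ and the diagonal entries of the Hermite form split with known roots, we compute an integral basis deterministically in $\tilde O(m^2D)$ ring operations. Over $\mathbb Z$ this matches the worst-case size of the output up to logarithmic factors.

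**Keywords:** Polynomial matrix; syzygy module; Hermite–Padé approximation; principal ideal domain; condition number; lower bound.

## 1 Introduction

Throughout, $\mathbb A$ is a principal ideal domain with fraction field $\mathbb K$, and $m\ge2$. We write $\mathbf e_j$ for the $j$th unit row vector and $\operatorname{cdeg}$ for the tuple of column degrees of a matrix.

**Univariate relations.** A matrix $\mathbf M\in\mathbb A[x]^{n\times n}$ is in *Hermite form* if it is upper triangular, its diagonal entries are monic, and each of them has larger degree than the other entries of its column. Let $D=\deg\det\mathbf M$. For $\mathbf F\in\mathbb A[x]^{m\times n}$, the module of relations is
$$\mathcal R(\mathbf M,\mathbf F)=\{\mathbf p\in\mathbb A[x]^{1\times m}\mid \mathbf p\mathbf F=\mathbf 0\bmod\mathbf M\}.$$
The case $n=1$, $\mathbf M=x^D$ is Hermite–Padé approximation. A *generating matrix* is a matrix, with any number of rows, whose rows generate this module. It is a *basis* if its rows are also independent.

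> **Problem 1:** Relation basis over a ring
>
> *Input:* a Hermite form $\mathbf M\in\mathbb A[x]^{n\times n}$, and $\mathbf F\in\mathbb A[x]^{m\times n}$ with $\operatorname{cdeg}(\mathbf F)<\operatorname{cdeg}(\mathbf M)$.
>
> *Output:* a basis $\mathbf P\in\mathbb A[x]^{m\times m}$ of $\mathcal R(\mathbf M,\mathbf F)$.

**Size of bases.** The *size* of a polynomial matrix is the sum of $1+\deg p_{ij}$ over its nonzero entries.

When $\mathbb A$ is a field, the column degrees of any shifted Popov basis add up to at most $D$ [15, Cor. 2.4], so its size is at most $m(D+1)$. Neiger and Vu [15, Thm. 1.2] compute this basis deterministically in $\tilde O(m^{\omega-1}D+n^\omega D/m)$ operations. Here $\omega<2.38$ is an exponent for matrix multiplication, and $\tilde O(\cdot)$ hides logarithmic factors. For $n\le m$, this cost is far below the $m^2D$ coefficients of a full matrix of degree $D$.

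We ask whether the result can be strengthened in two directions: to coefficients in a ring such as $\mathbb Z$, and to complex bases that are well conditioned. In both cases the answer is negative, for every choice of basis.

**Integral bases.** The worst-case size is governed by the number of primes of $\mathbb A$.

**Theorem 1.1.** *Suppose that $\mathbb A$ is not a field and that $D\ge m$. Let $r$ be the minimum of $m$ and the number of maximal ideals of $\mathbb A$.*

1. *There is $\mathbf f\in\mathbb A[x]^{m\times1}$ such that, in every generating matrix of $\mathcal R(x^D,\mathbf f)$, each of the first $r$ columns contains $m$ entries of respective degrees at least $D,D-1,\dots,D-m+1$. Such a matrix has size at least $rm\big(D+1-\frac{m-1}2\big)$.*
2. *For every instance of Problem 1, the relation module has a basis of degree at most $D$, and a generating matrix of size at most $rm(D+1)$.*
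3. *If $\mathbb A=\mathbb Z$ and $D\ge2m$, there is $\mathbf f$ with coefficients of $O(m^2\log m)$ bits such that every generating matrix of $\mathcal R(x^D,\mathbf f)$ has at least $m(m-1)(D-2m)/4$ nonzero coefficients.*

Thus the size bound for fields extends to local principal ideal domains, and each further prime costs about $mD$ coefficients, up to $m$ primes. Over $\mathbb Z$ or $\mathbb K[t]$, the worst-case size of a smallest basis is $(1+o(1))m^2D$ when $m=o(D)$. By the third item, a sparse encoding over $\mathbb Z$ saves at most a constant factor once $D\ge 4m$. The lower bound also applies over the field $\mathbb K$ to any basis that specializes correctly at the $r$ primes used (Corollary 3.2).

The closest earlier example that we know of is due to Jeannerod, Neiger, Schost and Villard [10, App. B]. It exhibits one shifted reduced basis of size $\Theta(m^2D)$ over a field, for a module that also has bases of size $O(mD)$. The bounds for syzygies over $\mathbb Z$ or in several variables in [1, 5] concern the largest degree, so they do not separate $mD$ from $m^2D$. Freeness of the module also follows from Seshadri's theorem [17]. For the degree bound in item 2 we adapt an induction from control theory due to Eising [6, 7].

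**Well-conditioned bases.** For a complex polynomial or rational matrix, let $\|\mathbf P\|$ be the supremum of the spectral norm of $\mathbf P(z)$ over $|z|=1$. Set $\kappa(\mathbf P)=\|\mathbf P\|\,\|\mathbf P^{-1}\|$. This is the condition number of the map $\mathbf u\mapsto\mathbf u\mathbf P$ for the Euclidean norm on coefficients.

If $\det\mathbf M=x^D$, there is always a basis of degree at most $D$ with $\kappa=1$, namely a Blaschke–Potapov product [16] (see Section 5). Its size may be of order $m^2D$. The next result shows that, for large $D$, it may be impossible to do better without a very large loss of conditioning.

**Theorem 1.2.** *Let $D\ge128m$, and let $a,k\ge1$ be integers with $a+k\le m$. There is $\mathbf f\in\mathbb C[x]^{m\times1}$ with the following property. Every basis $\mathbf P$ of $\mathcal R(x^D,\mathbf f)$ such that*
$$\kappa(\mathbf P)<D^{-3}\,2^{D/(1536ak)}$$
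*has at least $k$ rows that each contain more than $a/2$ entries of degree at least $D/2$.*

Three choices of parameters are of interest.

- Take $a=\lfloor m/2\rfloor$ and $k=\lceil m/2\rceil$. Every basis with $\kappa<D^{-3}2^{D/(384m^2)}$ then has at least $m^2/8$ entries of degree at least $D/2$.
- For $\log_2D\le T\le D/(8000m)$, keep this $k$ and take $a=\min(\lfloor m/2\rfloor,\lfloor D/(8000mT)\rfloor)$. Every basis with $\kappa\le2^T$ then has size $\Omega(\min(m^2D,D^2/T))$.
- For $m\ge5$, take $a=4$ and $k=1$. The column degrees of a shifted Popov basis add up to at most $D$, so for every shift this basis has $\kappa\ge D^{-3}2^{D/6144}$.

In contrast, for the modulus $x\mathbf I_n$, maximal-volume pivoting [14] gives a basis of size $O(mD)$ with polynomial condition number. Earlier work on the conditioning of Padé and Hermite–Padé problems, such as [3, 4], studies approximants with prescribed degrees. We are not aware of a lower bound that covers all bases.

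Theorem 1.2 makes no claim about the conditioning of the data $\mathbf f$. Proposition 4.2 gives a similar bound for well-conditioned data, with a diagonal modulus.

**A matching algorithm.** We count at unit cost the ring operations in $\mathbb A$, zero tests, exact divisions and extended gcds.

**Theorem 1.3.** *Suppose that $n\le m\le D$ and that the diagonal entries of $\mathbf M$ are given as products of factors $x-\alpha$ with $\alpha\in\mathbb A$. Then a deterministic algorithm solves Problem 1 in $\tilde O(m^2D)$ operations and returns a basis of degree at most $D$. If $\mathbb A=\mathbb C$, $\det\mathbf M=x^D$, and conjugation is allowed, this basis can be taken with $\kappa=1$.*

Over $\mathbb Z$ and $\mathbb K[t]$, Theorem 1.1 shows that this is optimal up to logarithmic factors, since the output must be written. Theorem 1.2 shows the same for bases with $\kappa=1$ once $D/\log D$ exceeds a large enough constant times $m^2$.

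For $\mathbf M=x^D$, the divide-and-conquer scheme of [2] applied to the same elementary factors would use $\tilde O(m^\omega D)$ operations. We save the factor $m^{\omega-2}$ by writing each large basis as a quotient of two small matrices, one of which is computed by the algorithm of [15]. We then expand this quotient by fast inversion [11, 18].

**Scope.** The lower bounds concern matrices written out in the monomial basis, and do not apply to factored representations. Theorem 1.2 bounds degrees, not the number of nonzero coefficients. Theorem 1.3 says nothing about coefficient growth or rounding errors. We leave open whether its cost can be reached when the diagonal entries do not split.

**Outline.** Section 2 proves the upper bounds on the size. The lower bounds are in Section 3 for integral bases and in Section 4 for well-conditioned bases. Section 5 presents the algorithm.

## 2 Preliminaries on relations over principal ideal domains

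**Division with remainder.** Reducing a vector successively by rows $1,\dots,n$ of $\mathbf M$ involves only divisions by monic polynomials. Hence every matrix $\mathbf G$ with $n$ columns has a unique remainder $\operatorname{Rem}(\mathbf G,\mathbf M)$ of column degree less than $\operatorname{cdeg}(\mathbf M)$. This remainder is the same over $\mathbb A$ and over $\mathbb K$.

In particular, the quotient $\mathcal V$ of $\mathbb A[x]^n$ by the rows of $\mathbf M$ is a free $\mathbb A$-module of rank $D$. The module $\mathcal S=\mathbb A[x]^m/\mathcal R(\mathbf M,\mathbf F)$ embeds in $\mathcal V$, so it is free over $\mathbb A$ of some rank $\Delta\le D$.

**Bases of bounded degree.** We obtain them by completing a pencil.

**Lemma 2.1.** *Let $\mathbf X\in\mathbb A^{\Delta\times\Delta}$ and $\mathbf B\in\mathbb A^{m\times\Delta}$ be such that the rows of*
$$\mathbf L=\begin{bmatrix}x\mathbf I-\mathbf X\\ \mathbf B\end{bmatrix}$$
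*generate $\mathbb A[x]^\Delta$. Then there is a constant matrix $\mathbf C\in\mathbb A^{(\Delta+m)\times m}$ such that $[\mathbf L\ \ \mathbf C]$ is unimodular.*

*Proof.* We use induction on $\Delta$, taking $\mathbf C=\mathbf I$ when $\Delta=0$. Let $\Delta>0$. No maximal ideal contains all entries of $\mathbf B$, since otherwise $x\mathbf I-\mathbf X$ would be unimodular over the residue field. By the Smith form, there are invertible $\mathbf U,\mathbf V$ over $\mathbb A$ such that the first row of $\mathbf U\mathbf B\mathbf V$ is $\mathbf e_1$. Replacing $\mathbf L$ by $\operatorname{diag}(\mathbf V^{-1},\mathbf U)\mathbf L\mathbf V$, we may assume that the first row of $\mathbf B$ is $\mathbf e_1$.

Delete this row and the first column of $\mathbf L$. The first row of $x\mathbf I-\mathbf X$ becomes constant, and we move it to the lower block. The result has the shape in the statement, with $\Delta-1$ in place of $\Delta$, and its rows generate $\mathbb A[x]^{\Delta-1}$. Complete it by induction, undo the row move, and put zeros in the new columns at the deleted row. Expanding along that row shows that the determinant is a unit. ∎

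**Proposition 2.2.** *The module $\mathcal R(\mathbf M,\mathbf F)$ has a basis of degree at most $D$.*

*Proof.* Fix an $\mathbb A$-basis of $\mathcal S$. Let $\mathbf X$ be the matrix of multiplication by $x$, and let the rows of $\mathbf B$ be the coordinates of the classes of $\mathbf e_1,\dots,\mathbf e_m$. These classes generate $\mathcal S$ over $\mathbb A[x]$, so Lemma 2.1 gives a unimodular matrix $\mathbf W=[\mathbf L\ \ \mathbf C]$.

The last $m$ rows of $\mathbf W^{-1}$ form a basis of the left kernel of $\mathbf L$. Since $x\mathbf I-\mathbf X$ is nonsingular, projection on the last $m$ coordinates maps this kernel bijectively onto $\mathcal R(\mathbf M,\mathbf F)$. The entries of $\mathbf W^{-1}$ are minors of $\mathbf W$ up to a unit, so their degree is at most $\Delta$. ∎

**Rings with few primes.** The next result, together with Proposition 2.2, proves item 2 of Theorem 1.1.

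**Proposition 2.3.** *If $\mathbb A$ has exactly $r$ maximal ideals, then $\mathcal R(\mathbf M,\mathbf F)$ has a generating matrix of size at most $rm(D+1)$.*

*Proof.* Let $\mathfrak p$ be a maximal ideal. Let $(\delta_i)$ be the column degrees of the Popov basis of the kernel of $(\mathbb A/\mathfrak p)[x]^m\to\mathcal S/\mathfrak p\mathcal S$. The monomials $x^t\mathbf e_i$ with $t<\delta_i$ form a basis of $\mathcal S/\mathfrak p\mathcal S$. By Nakayama's lemma, they also form a basis of the localization $\mathcal S_{\mathfrak p}$.

Expressing each $x^{\delta_i}\mathbf e_i$ in this basis gives $m$ relations over $\mathbb A_{\mathfrak p}$, each of size at most $\Delta+1$. Modulo these relations, any vector $\mathbf p$ reduces to a combination of the basis monomials, by induction on $\max_j(\deg p_j-\delta_j)$. Hence they generate all relations over $\mathbb A_{\mathfrak p}$.

Clear the denominators and stack the $r$ resulting matrices. Their rows generate the module locally at every maximal ideal, and therefore globally. ∎

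## 3 Lower bounds for integral bases

Over a field, a column of large degree uses up most of the budget $D$. Over a ring, different primes can force different columns to have large degree, each of them using the whole order $D$. It remains to force *all* entries of such a column to have large degree. For this we use the ideal $(\pi,x)^{m-1}$, which needs $m$ generators when $\pi$ is prime.

In this section $k=m-1$. Given a column index $j$ and a vector $\mathbf p$, we denote by $v_0,\dots,v_{k-1}$ the entries of $\mathbf p$ other than $p_j$, in order.

### 3.1 Degrees of the entries

**Lemma 3.1.** *Let $\pi\in\mathbb A$ be prime and let $L=D-k\ge1$. Suppose that, modulo $\pi^m$, the entry $f_j$ of $\mathbf f$ is $1$ and the other entries are $\pi^{k-i}x^{L+i}$ for $0\le i<k$. Then every generating matrix of $\mathcal R(x^D,\mathbf f)$ has distinct rows $\mathbf p^{(0)},\dots,\mathbf p^{(k)}$ such that the coefficient of $x^{L+t}$ in $p_j^{(t)}$ is nonzero for $0\le t\le k$.*

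*Proof.* For a relation $\mathbf p$, define $v_k=-\mathbf p\mathbf f/x^D$. Then
$$p_j\equiv-x^L\sum_{i=0}^k\pi^{k-i}x^iv_i\pmod{\pi^{k+1}}.$$
For $0\le t\le k$, the coefficient of $x^{L+t}$ in $p_j$ is therefore congruent to $-\pi^{k-t}v_t(0)$ modulo $\pi^{k-t+1}$. In particular, it is nonzero whenever $\pi\nmid v_t(0)$.

Let $\varphi(\mathbf p)=(v_0(0),\dots,v_k(0))\bmod\pi$. This map is additive and satisfies $\varphi(u\mathbf p)=u(0)\varphi(\mathbf p)$ for $u\in\mathbb A[x]$. It sends the relations $f_j\mathbf e_l-f_l\mathbf e_j$ for $l\ne j$, together with $-x^D\mathbf e_j$, to the $m$ unit vectors of $(\mathbb A/\pi)^m$.

Thus the images of the rows of a generating matrix span $(\mathbb A/\pi)^m$, and $m$ of these images form an invertible matrix. A nonzero term in the expansion of its determinant provides the rows $\mathbf p^{(t)}$. ∎

*Proof of Theorem 1.1, item 1.* Choose pairwise non-associate primes $\pi_1,\dots,\pi_r$. By Chinese remaindering on each coefficient, there is $\mathbf f$ of degree less than $D$ that satisfies the assumption of Lemma 3.1 for $(\pi_j,j)$, for all $j\le r$. Each of the first $r$ columns then has size at least
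$$\sum_{t=0}^k(L+t+1)=m\Big(D+1-\frac{m-1}2\Big).\qquad∎$$

For example, with $m=2$ and the primes $2$ and $3$, we may take $f_1=9+12x^{D-1}$ and $f_2=-8+18x^{D-1}$. A basis over $\mathbb Z$ is
$$\begin{bmatrix}8-258x^{D-1}&9-258x^{D-1}\\x^D&x^D\end{bmatrix}.$$
Over $\mathbb Q$, the second row can be replaced by $(8x,9x)$.

**Corollary 3.2.** *Let $\mathbf f$ and $\pi_j$ be as in the above proof. Let $\mathbf P$ be a basis of the relations over $\mathbb K[x]$ whose denominators are prime to $\pi_j$, and which remains nonsingular modulo $\pi_j$. Then all entries of column $j$ of $\mathbf P$ have degree greater than $D-m$.*

*Proof.* Let $\mathbb B$ be the localization of $\mathbb A$ at $\pi_j$. Over $\mathbb B$, the polynomial $f_j$ is invertible modulo $x^D$. Thus the rows $x^D\mathbf e_j$ and $\mathbf e_l-(f_l/f_j\bmod x^D)\mathbf e_j$ for $l\ne j$ form a basis $\mathbf P_0$, both over $\mathbb B$ and over $\mathbb K$.

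Hence $\mathbf P=\mathbf U\mathbf P_0$, where $\mathbf U$ has entries in $\mathbb B[x]$ and $\det\mathbf U$ is a constant that is nonzero modulo $\pi_j$. So $\mathbf P$ is a basis over $\mathbb B$, and Lemma 3.1 applies. ∎

### 3.2 Number of nonzero coefficients

Let $\operatorname{wt}$ denote the number of nonzero coefficients of a polynomial. The next lemma is the usual Gilbert–Varshamov argument for the column distances of a convolutional code [12].

**Lemma 3.3.** *For every prime $\pi>64$ and every $\ell\ge1$, there is $w\in\mathbb F_\pi[x]$ of degree less than $\ell$ such that*
$$\operatorname{wt}(q\bmod x^t)+\operatorname{wt}(wq\bmod x^t)>t/2$$
*for all $1\le t\le\ell$ and all $q\in\mathbb F_\pi[x]$ with $q(0)\ne0$.*

*Proof.* We may assume $q(0)=1$. For a given $t$, there are at most $4^t\pi^{t/2-1}$ pairs $(q,s)$ of polynomials of degree less than $t$ with $q(0)=1$ and total weight at most $t/2$. For each pair, the congruence $wq\equiv s\bmod x^t$ determines $w\bmod x^t$. The proportion of unsuitable $w$ is thus at most $\sum_{t\ge1}4^t\pi^{-t/2-1}<1$. ∎

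*Proof of Theorem 1.1, item 3.* Let $\ell=\lfloor D/2\rfloor$, and let $\pi_1,\dots,\pi_m$ be the first $m$ primes above $64$. For each $j$, write $\pi=\pi_j$ and take an integer lift $w$ of the polynomial in Lemma 3.3. Modulo $(\pi^{2k},x^D)$, we require that $f_j$ be $1$ and that the other entries of $\mathbf f$ be
$$(x^{D-\ell}+\pi^kw)\,\pi^{k-1-i}x^i,\qquad0\le i<k.$$
Chinese remaindering gives such an $\mathbf f$ with coefficients of $O(m^2\log m)$ bits.

Fix $j$. For a relation $\mathbf p$, set $q=\sum_{i<k}\pi^{k-1-i}x^iv_i$. Then
$$p_j\equiv-(x^{D-\ell}+\pi^kw)\,q\pmod{\pi^{2k},\,x^D}.$$
Let $t<\ell$. The coefficient of $x^{D-\ell+t}$ in $p_j$ is congruent to $-q_t$ modulo $\pi^k$, and that of $x^t$ is congruent to $-\pi^k(wq)_t$ modulo $\pi^{2k}$. Since $\ell\le D-\ell$, these positions are all distinct. So $\operatorname{wt}(p_j)$ is at least the total weight of $q$ and $wq$ modulo $(\pi^k,x^\ell)$.

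Suppose that $\pi\nmid v_t(0)$ for some $t<k$. Then $q_t$ has $\pi$-adic valuation $k-1-t$. Let $t_1\le k-1$ be the first index with $\pi^k\nmid q_{t_1}$. Let $t_1<\dots<t_h<\ell$ be the indices, from $t_1$ on, at which the valuation of the coefficient of $q$ is smaller than at all earlier indices. Put $t_{h+1}=\ell$.

If $s<k$ is the valuation at $t_i$, then $q\bmod x^{t_{i+1}}$ is divisible by $\pi^s$. The quotient is congruent modulo $\pi$ to $x^{t_i}\bar q$ for some $\bar q$ with $\bar q(0)\ne0$. By Lemma 3.3, $q$ and $wq$ together have more than $(t_{i+1}-t_i)/2$ coefficients that are nonzero modulo $\pi^k$ at indices in $[t_i,t_{i+1})$. Summing over $i$ gives
$$\operatorname{wt}(p_j)>(\ell-k+1)/2>(D-2m)/4 .$$

As in Lemma 3.1, the relations $f_j\mathbf e_l-f_l\mathbf e_j$ show that the vectors $(v_0(0),\dots,v_{k-1}(0))\bmod\pi$ attached to the rows of a generating matrix span $\mathbb F_\pi^k$. So the bound on $\operatorname{wt}(p_j)$ holds for at least $m-1$ rows, and this is true for each of the $m$ columns. ∎

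## 4 Lower bounds for well-conditioned bases

Here $\mathbb A=\mathbb C$. Arcs of the unit circle take over the role of the primes, and a small number $\eta$ that of $\pi$. The next lemma replaces the spanning argument of Section 3.

**Lemma 4.1.** *Let $\mathbf P$ be a relation basis with $\|\mathbf P\|=1$ and finite $\kappa=\kappa(\mathbf P)$, and let $\boldsymbol\Pi\in\mathbb C^{m\times k}$. Suppose that every unit vector of $\mathbb C^{1\times k}$ equals $\boldsymbol\rho(0)\boldsymbol\Pi$ for some relation $\boldsymbol\rho$ with $\|\boldsymbol\rho\|\le\beta$. Then at least $k$ rows $\mathbf p$ of $\mathbf P$ satisfy $\|\mathbf p(0)\boldsymbol\Pi\|_2\ge1/(\sqrt m\,\beta\kappa)$.*

*Proof.* Otherwise, some unit column vector $\mathbf z$ satisfies $\mathbf p(0)\boldsymbol\Pi\mathbf z=0$ for all such rows, and then $\|\mathbf P(0)\boldsymbol\Pi\mathbf z\|_2<1/(\beta\kappa)$. Choose $\boldsymbol\rho$ with $\boldsymbol\rho(0)\boldsymbol\Pi=\mathbf z^*$. The vector $\mathbf y=\boldsymbol\rho\mathbf P^{-1}$ is polynomial, so $\|\mathbf y(0)\|_2\le\|\mathbf y\|\le\beta\kappa$. This contradicts $\mathbf y(0)\mathbf P(0)\boldsymbol\Pi\mathbf z=1$. ∎

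### 4.1 Hermite–Padé approximants

We now prove Theorem 1.2. Set
$$\nu=\Big\lfloor\frac D{128a}\Big\rfloor,\quad E=8a\nu,\quad\sigma=\frac1{8a},\quad L=D-k,\quad\eta=2^{-\nu/(6k)}.$$
Then $\nu\ge D/(256a)$, $E\le D/16$ and $L-4E\ge D/2$. The assumption on $\mathbf P$ implies $\kappa(\mathbf P)<D^{-3}/\eta$. As $\kappa\ge1$, we may assume $\eta\le1/2$.

We identify the unit circle with $\mathbb R/\mathbb Z$ through $x=e^{2\pi\mathrm i\theta}$, and write $*$ for convolution.

**The instance.** Consider
$$\Gamma(\theta)=\Big|\frac1{8a}\sum_{t=0}^{8a-1}e^{2\pi\mathrm it\theta}\Big|^{2\nu}.$$
Its frequencies lie in $[-E,E]$, and $0\le\Gamma\le\Gamma(0)=1$. Since $|\sin\pi\theta|\ge2|\theta|$ for $|\theta|\le1/2$, we have $\Gamma(\theta)\le4^{-\nu}$ for $\sigma\le|\theta|\le1/2$. Moreover $\int\Gamma\ge1/(2E+1)\ge1/D$, because the Fourier coefficients of $\Gamma$ add up to $1$ and each has modulus at most $\int\Gamma$.

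Cut the circle into $a$ equal arcs $I_1,\dots,I_a$, and let $\psi_j=(1_{I_j}*\Gamma)/\int\Gamma$. These trigonometric polynomials are nonnegative and add up to $1$. Define
$$\phi_j=x^E\psi_j\in\mathbb C[x],\qquad g_i=\eta^{k-1-i}x^i,$$
$$\mathbf f=(\phi_1,\dots,\phi_a,\ x^Lg_0,\dots,x^Lg_{k-1},\ 0,\dots,0)^{\mathsf T}.$$

Write a relation as $\mathbf p=(u_1,\dots,u_a,v_0,\dots,v_{k-1},\dots)$. There is then a polynomial $h$ such that
$$\sum_ju_j\phi_j=x^Lh,\qquad h\equiv-\sum_iv_ig_i\pmod{x^k}.\tag{1}$$

**Relations with many entries of small degree.** Suppose that $\|\mathbf p\|\le1$ and that the set $S=\{j\mid\deg u_j<D/2\}$ has at least $a/2$ elements. We claim that
$$|v_t(0)|\le(D+2)\eta\qquad\text{for }0\le t<k.\tag{2}$$

Let $\Omega$ be the union of the middle halves of the arcs $I_j$ for $j\in S$. Its measure is at least $1/4$. Put
$$w=\sum_{j\notin S}u_j\phi_j,\qquad s=\sum_{j\in S}u_j\phi_j,$$
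so that $w+s=x^Lh$ and $\deg s<L-2E$. We have $|w|\le1$ and $|h|\le1$ on the circle. A point within distance $\sigma$ of $\Omega$ is at distance at least $\sigma$ from every $I_j$ with $j\notin S$. At such a point, $|w|\le D4^{-\nu}$.

To separate $s$ from $x^Lh$, we use the filter
$$\Lambda(\theta)=\Gamma(\theta)\sum_{t=-E}^{L-E-1}e^{2\pi\mathrm it\theta}.$$
Its Fourier coefficient of index $t$ is $1$ for $0\le t<L-2E$, and $0$ for $t\ge L$. Hence $w*\Lambda=-s$, that is, $x^Lh=w-w*\Lambda$. We also have $|\Lambda|\le L\Gamma$. Splitting the convolution integral at distance $\sigma$ gives
$$|h|\le(D+DL+L)\,4^{-\nu}\le2D^24^{-\nu}\qquad\text{on }\Omega.$$

The function $\log|h|$ is subharmonic, and the Poisson kernel of a point $z$ with $|z|\le1/2$ is at least $1/3$. For such $z$ we obtain
$$|h(z)|\le(2D^24^{-\nu})^{1/12}\le D\eta^k.$$
By Cauchy's estimate, the coefficients of $h$ satisfy $|h_t|\le2^tD\eta^k$.

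The coefficients of the $v_i$ have modulus at most $1$. Comparing the coefficients of $x^t$ in the congruence (1), we get
$$|v_t(0)|\le\frac{|h_t|}{\eta^{k-1-t}}+\sum_{i<t}\eta^{t-i}\le D\eta(2\eta)^t+2\eta,$$
which proves (2).

**Conclusion.** For a unit vector $\mathbf c\in\mathbb C^k$, take $v_i=c_i$ for all $i$ and $u_j=-x^{L-E}\sum_ic_ig_i$ for all $j$, with the remaining entries zero. Since $\sum_j\phi_j=x^E$, this is a relation. Its squared norm is at most $4a/3+1\le2m$.

Scale $\mathbf P$ so that $\|\mathbf P\|=1$, and apply Lemma 4.1 to the projection on the coordinates $v_i$, with $\beta=\sqrt{2m}$. At least $k$ rows of $\mathbf P$ satisfy
$$\|(v_0(0),\dots,v_{k-1}(0))\|_2\ge\frac1{\sqrt2\,m\,\kappa(\mathbf P)}>\frac{D^3\eta}{\sqrt2\,m}>\sqrt k\,(D+2)\eta.$$
These rows violate (2). So each of them has more than $a/2$ entries $u_j$ of degree at least $D/2$. ∎

### 4.2 When the input is well conditioned

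In the next instance, the modulus is well conditioned and $\mathbf F$ has a left inverse of moderate norm modulo $\mathbf M$.

**Proposition 4.2.** *There is an absolute constant $c>0$ with the following property. Let $L$ be a positive multiple of $m$, let $n=1+\lceil m/2\rceil$, and let $\mathbf M=\operatorname{diag}(x^L-\tfrac12,x,\dots,x)$ be $n\times n$. There is $\mathbf F\in\mathbb C[x]^{m\times n}$ such that:*

1. *$\|\mathbf F\|\le3L$, and $\mathbf G\mathbf F=\mathbf I\bmod\mathbf M$ for some polynomial matrix $\mathbf G$ with $\|\mathbf G\|\le5L$;*
2. *$\mathcal R(\mathbf M,\mathbf F)$ has a basis with $\kappa\le25L^2$;*
3. *every basis with $\kappa<cL^{-2}2^{L/m^2}$ has at least $cm^2$ entries of degree greater than $L/64$.*

*Proof.* By Kashin's theorem [13], there are an absolute constant $\gamma>0$ and a subspace $C\subseteq\mathbb C^{1\times m}$ of dimension $k=\lfloor m/2\rfloor$ on which $\|\mathbf c\|_1\ge\gamma\sqrt m\,\|\mathbf c\|_2$. (The complex case follows from the real one by complexification.) Write $C=\{\mathbf c\mid\mathbf c\mathbf W=\mathbf 0\}$, where $\mathbf W$ has $m-k$ orthonormal columns.

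Split the roots of $x^L-\frac12$ into $m$ groups of $d=L/m$ consecutive roots. Let $\phi_j$ be the polynomial of degree less than $L$ that equals $1$ on the $j$th group and $0$ on the others. Each Lagrange polynomial for these roots has norm at most $2$, so $\|\phi_j\|\le2d$. Let $\boldsymbol\phi$ be the column of the $\phi_j$, and let $\boldsymbol\lambda=(1,\dots,1)$. Then $\boldsymbol\lambda\boldsymbol\phi=1$ and $\|\boldsymbol\phi\boldsymbol\lambda\|\le2L$. Set
$$\mathbf F=[\boldsymbol\phi\ \ \mathbf W],\qquad\mathbf G=\begin{bmatrix}2x^L\boldsymbol\lambda\\(1-2x^L)\mathbf W^*\end{bmatrix},$$
$$\mathbf P_0=\big(\mathbf I+(x-1)\mathbf W\mathbf W^*\big)\big(\mathbf I-2x^L\boldsymbol\phi\boldsymbol\lambda\big).$$

Item 1 is a direct check. It implies that $\mathcal S=\mathcal V$, so relation bases have determinant of degree $D=L+m-k$. The rows of $\mathbf P_0$ are relations and $\det\mathbf P_0=x^{m-k}(1-2x^L)$, so $\mathbf P_0$ is a basis. Its first factor is unitary on the circle, and the inverse of its second factor is $\mathbf I+\frac{2x^L}{1-2x^L}\boldsymbol\phi\boldsymbol\lambda$. Thus $\|\mathbf P_0\|$ and $\|\mathbf P_0^{-1}\|$ are at most $5L$, which proves item 2.

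For item 3, let $\mathbf p$ be a relation with $\|\mathbf p\|\le1$. Then $\mathbf p(0)\in C$, and $p_j$ vanishes on the $j$th group of roots. We claim that
$$\deg p_j\le L/64\quad\Longrightarrow\quad|p_j(0)|\le\varepsilon:=2^{-L/m^2}.$$
This is an estimate of Erdős–Turán type [8], which we prove directly.

The polynomial $u(z)=p_j(2^{-1/L}z)$ has norm at most $1$, and it has $d$ zeros on an arc $J$ of the unit circle of measure $1/m$. This arc lies within distance $\delta=\pi/m$ of its midpoint $z_0$. On the circle $|z-z_0|=7\delta$ we have
$$|u|\le(1+7\delta)^{L/64}\le e^{7\pi d/64}\le(3/2)^d.$$
Dividing by the $d$ linear factors and applying the maximum principle gives $|u|\le(3/2)^d(2\delta/6\delta)^d=2^{-d}$ on $J$. Jensen's inequality then yields $|u(0)|\le2^{-d/m}=\varepsilon$, as claimed.

Suppose that fewer than $\gamma^2m/4$ entries of $\mathbf p$ have degree greater than $L/64$. By Cauchy–Schwarz,
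$$\gamma\sqrt m\,\|\mathbf p(0)\|_2\le\|\mathbf p(0)\|_1\le\tfrac\gamma2\sqrt m\,\|\mathbf p(0)\|_2+m\varepsilon,$$
so $\|\mathbf p(0)\|_2\le2\sqrt m\,\varepsilon/\gamma$.

On the other hand, for each unit vector $\mathbf c\in C$, the relation $\mathbf c\mathbf P_0$ has value $\mathbf c$ at $0$ and norm at most $5L$. Apply Lemma 4.1 with orthonormal coordinates on $C$. Any basis of norm $1$ has $k$ rows with $\|\mathbf p(0)\|_2\ge1/(5L\sqrt m\,\kappa)$. If $\kappa<\gamma/(10Lm\varepsilon)$, each of these rows has at least $\gamma^2m/4$ entries of degree greater than $L/64$. Since $m\le L$ and $k\ge m/3$, item 3 follows. ∎

## 5 Relations modulo split Hermite forms

In this section we prove Theorem 1.3. The modulus is denoted by $\mathbf H$. Its identity columns are discarded together with the corresponding rows, and so are the matching zero columns of $\mathbf F$. As in [15, Cor. 2.6], this does not change the relations.

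An element of $\mathbb K$ is stored as a pair of elements of $\mathbb A$, so a field operation costs $O(1)$ ring operations. Results that lie in $\mathbb A$ are recovered by exact division.

### 5.1 Elementary factors and their products

Let $\alpha\in\mathbb A$, and let $\mathbf r\in\mathbb A^{m\times1}$ be nonzero. Using extended gcds, write $\mathbf r=c\,\mathbf a$ with $c\in\mathbb A$, and find a row vector $\mathbf b$ with $\mathbf b\mathbf a=1$. The associated *elementary factor* and its inverse are
$$\mathbf E=\mathbf I+(x-\alpha-1)\,\mathbf a\mathbf b,\qquad\mathbf E^{-1}=\mathbf I+\big((x-\alpha)^{-1}-1\big)\,\mathbf a\mathbf b.$$
For $\mathbf r=\mathbf 0$, we take $\mathbf a$ and $\mathbf b$ to be zero.

We have $\mathbf E(\alpha)\mathbf r=\mathbf 0$, and $\mathbf u\mathbf E^{-1}$ has entries in $\mathbb A[x]$ whenever $\mathbf u(\alpha)\mathbf r=0$. Hence $\mathbf E$ is a basis of $\{\mathbf u\mid\mathbf u(\alpha)\mathbf r=0\}$. Its inverse is proper, that is, it has no pole at infinity. Over $\mathbb C$ we choose $\mathbf a=\mathbf r$ and $\mathbf b=\mathbf r^*/(\mathbf r^*\mathbf r)$, so that $\mathbf E$ is unitary on the circle when $\alpha=0$.

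To multiply such factors, we rely on two known results, both deterministic and valid over any field.

- An $N\times N$ nonsingular polynomial matrix of degree at most $d\ge1$ can be inverted in $\tilde O(N^3d)$ operations [18].
- Let $B$ be the generic determinant bound of a nonsingular $N\times N$ matrix $[a_{ij}]$, that is, the maximum over permutations $\tau$ of $\sum_i\max(0,\deg a_{i,\tau(i)})$. Without arithmetic operations, one can build a matrix of dimension less than $3N$ and degree at most $\max(1,\lceil B/N\rceil)$ whose inverse contains that of $[a_{ij}]$ as a submatrix [9, Sec. 6].

**Lemma 5.1.** *Let $D'\ge m$. Consider a product of a bounded number of factors, each of which is a matrix over $\mathbb K[x]$ or the inverse of one. Suppose that each of these matrices has dimensions at most $m$, and that its row degrees or its column degrees add up to $O(D')$, zero rows and columns being ignored. Then the entries of the product can be computed, as fractions of degree $O(D')$, in $\tilde O(m^2D')$ operations.*

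*Proof.* After inserting identity matrices, the product reads $\mathbf B_0^{-1}\mathbf C_1\mathbf B_1^{-1}\cdots\mathbf C_l\mathbf B_l^{-1}$. This is the top right block of the inverse of the block bidiagonal matrix with diagonal blocks $\mathbf B_i$ and superdiagonal blocks $-\mathbf C_i$.

A permutation selects at most one entry in each row and each column of a block. So this matrix has generic determinant bound $O(D')$. Pad it with an identity block to dimension $\Theta(m)$, and apply the two results above. ∎

**Lemma 5.2.** *If $D\le m$, one can compute in $\tilde O(m^3)$ operations a basis $\mathbf P$ of $\mathcal R(\mathbf H,\mathbf F)$ that is a product of $D$ elementary factors, together with $\mathbf P^{-1}$.*

*Proof.* List the roots $\alpha_1,\dots,\alpha_D$ of the diagonal entries, column by column. As an $\mathbb A$-basis of $\mathcal V$, take the vectors $w\mathbf e_j$, where $w$ runs through the Newton polynomials of degree less than $\deg h_{jj}$ for the roots of $h_{jj}$. In this basis, multiplication by $x$ has an upper triangular matrix $\mathbf X$ with diagonal $(\alpha_t)$, and $\mathbf F$ becomes a matrix $\mathbf G\in\mathbb A^{m\times D}$. Both are obtained in $O(m^3)$ operations.

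For $t=1,\dots,D$, let $\mathbf E_t$ be the elementary factor for $\alpha_t$ and column $t$ of $\mathbf G$, with vectors $\mathbf a_t,\mathbf b_t$. Then update
$$\mathbf G\leftarrow\mathbf G+\mathbf a_t(\mathbf b_t\mathbf G)\big(\mathbf X-(\alpha_t+1)\mathbf I\big).$$
By induction, $\mathbf E_t\cdots\mathbf E_1$ is a basis of the vectors $\mathbf p$ for which the first $t$ coordinates of $\mathbf p\mathbf F$ vanish, and $\mathbf G$ represents $\mathbf E_t\cdots\mathbf E_1\mathbf F$. Each step costs $O(m^2)$ operations.

Let $\mathbf A$ have columns $\mathbf a_t$, let $\mathbf B$ have rows $\mathbf b_t$, and let $\mathbf Y=\operatorname{diag}(x-\alpha_t-1)$. Let $\mathbf S$ be the strictly lower triangular part of $\mathbf B\mathbf A$. Expanding $\mathbf P=\mathbf E_D\cdots\mathbf E_1$ and using Woodbury's identity gives
$$\mathbf P=\mathbf I+\mathbf A\mathbf Y(\mathbf I-\mathbf S\mathbf Y)^{-1}\mathbf B,\qquad\mathbf P^{-1}=\mathbf I-\mathbf A\mathbf Y(\mathbf I-\mathbf S\mathbf Y+\mathbf B\mathbf A\mathbf Y)^{-1}\mathbf B.$$
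Lemma 5.1 applies with $D'=m$. ∎

### 5.2 The divide-and-conquer algorithm

We split the modulus as in [15, Sec. 5]. Each recursive call returns its basis in the additional form $\mathbf P=\mathbf Q^{-1}\mathbf N$, where $\mathbf Q$ and $\mathbf N$ have small row degrees.

> **Algorithm 1:** SplitRelations
>
> *Input:*
> - $\mathbf H\in\mathbb A[x]^{n\times n}$ in Hermite form, with $n\le m$ and nonconstant diagonal entries given by their roots,
> - $\mathbf F\in\mathbb A[x]^{m\times n}$ with $\operatorname{cdeg}(\mathbf F)<\operatorname{cdeg}(\mathbf H)$.
>
> *Output:* a basis $\mathbf P$ of $\mathcal R(\mathbf H,\mathbf F)$, the Popov basis $\mathbf N$ over $\mathbb K$ for the zero shift, and $\mathbf Q=\mathbf N\mathbf P^{-1}$.
>
> **1.** If $D=\deg\det\mathbf H\le m$, compute $\mathbf P$ and $\mathbf P^{-1}$ by Lemma 5.2.
>
> **2.** Else:
> - **a.** If $n=1$, factor $\mathbf H=h_1h_2$ with degrees $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$, and divide $\mathbf F=\mathbf F'+h_1\mathbf F''$. Replace $\mathbf H$ by $\left[\begin{smallmatrix}h_1&-1\\0&h_2\end{smallmatrix}\right]$, $\mathbf F$ by $[\mathbf F'\ \ \mathbf F'']$, and $n$ by $2$.
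> - **b.** Let $\mathbf H_1,\mathbf H_2$ be the diagonal blocks of $\mathbf H$ of dimensions $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$, and let $\mathbf F_1$ be the first $n_1$ columns of $\mathbf F$.
> - **c.** $(\mathbf P_1,\mathbf N_1,\mathbf Q_1)\leftarrow$ SplitRelations$(\mathbf H_1,\mathbf F_1)$
> - **d.** $\mathbf G\leftarrow$ last $n_2$ columns of $\operatorname{Rem}(\mathbf P_1\mathbf F,\mathbf H)$
> - **e.** $(\mathbf P_2,\mathbf N_2,\mathbf Q_2)\leftarrow$ SplitRelations$(\mathbf H_2,\mathbf G)$
> - **f.** $\mathbf P\leftarrow\mathbf Q_2^{-1}\mathbf N_2\mathbf Q_1^{-1}\mathbf N_1$ and $\mathbf P^{-1}\leftarrow\mathbf N_1^{-1}\mathbf Q_1\mathbf N_2^{-1}\mathbf Q_2$
>
> **3.** Compute $\mathbf N$ over $\mathbb K$ by [15, Thm. 1.2], and set $\mathbf Q\leftarrow\mathbf N\mathbf P^{-1}$.
>
> **4.** Return $(\mathbf P,\mathbf N,\mathbf Q)$.

**Proposition 5.3.** *Algorithm 1 is correct, and $\mathbf P$ is a product of $D$ elementary factors. If $D\ge m$, the algorithm uses $\tilde O(m^2D)$ operations.*

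*Proof.* Step 2.a presents the same module $\mathcal V$ with the additional generator $\mathbf e_2=h_1\mathbf e_1$, so it preserves the relations.

The last $n_2$ unit vectors generate a submodule $\mathcal V_2\subseteq\mathcal V$ presented by $\mathbf H_2$, and $\mathcal V/\mathcal V_2$ is presented by $\mathbf H_1$. Thus $\mathbf P_1$ is a basis of the vectors $\mathbf p$ with $\mathbf p\mathbf F\in\mathcal V_2$, and $\operatorname{Rem}(\mathbf P_1\mathbf F,\mathbf H)=[\mathbf 0\ \ \mathbf G]$. A vector $\mathbf u\mathbf P_1$ is a relation if and only if $\mathbf u\in\mathcal R(\mathbf H_2,\mathbf G)$. Hence $\mathbf P=\mathbf P_2\mathbf P_1$ is a basis, as in [15, Thm. 2.9], and by induction it is a product of $D$ elementary factors.

We now bound the cost of each step, starting with Step 3. Since $n\le m$, computing $\mathbf N$ takes $\tilde O(m^2(D+m))$ operations. Its row degrees $\delta_i$ add up to at most $D$. The matrix $\mathbf Q$ is polynomial, because $\mathbf P$ is also a basis over $\mathbb K[x]$.

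Since $\mathbf P^{-1}$ is proper, row $i$ of $\mathbf Q$ has degree at most $\delta_i$. It depends only on the terms $x^0,\dots,x^{-\delta_i}$ of the expansion of $\mathbf P^{-1}$ at infinity. Once this expansion is known, that row costs $\tilde O(m^2(\delta_i+1))$ operations. So Step 3 costs $\tilde O(m^2(D+m))$ in total, and the row degrees of $\mathbf Q$ also add up to at most $D$.

In Step 2 we have $D>m$. Step 2.a costs $\tilde O(mD)$, and Step 2.f costs $\tilde O(m^2D)$ by Lemma 5.1. For Step 2.d, the same lemma computes
$$\mathbf Z=\mathbf Q_1^{-1}\mathbf N_1\mathbf F\mathbf H^{-1}=\mathbf P_1\mathbf F\mathbf H^{-1}$$
within this bound, since the column degrees of $\mathbf F$ and of $\mathbf H$ each add up to at most $D$.

As $\mathbf H$ is column reduced, $\operatorname{Rem}(\mathbf P_1\mathbf F,\mathbf H)\,\mathbf H^{-1}$ is strictly proper. It is therefore the strictly proper part $\mathbf Z^-$ of $\mathbf Z$, and the remainder equals $\mathbf Z^-\mathbf H$. Column $j$ of this polynomial matrix depends only on the terms $x^{-1},\dots,x^{-d_j}$ of $\mathbf Z^-$, where $d_j=\deg h_{jj}$. All columns are thus obtained in $\tilde O(mnD)$ operations.

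A call with $D>m$ therefore costs $\tilde O(m^2D)$ apart from its recursive calls. A call with $D\le m$ costs $\tilde O(m^3)$, which we charge to its parent if it has one. The recursion has depth $O(\log n+\log D)$, and at each depth the determinant degrees add up to at most $D$. This gives the stated bound. ∎

A product of $D$ elementary factors has degree at most $D$. Over $\mathbb C$ with $\det\mathbf H=x^D$, every factor is unitary on the circle, so $\kappa(\mathbf P)=1$. This completes the proof of Theorem 1.3.
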